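# The Exact Breakdown Point of Byzantine-Resilient Decentralized TD Learning with Eligibility Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many Byzantine neighbors trimmed-mean decentralized TD($\lambda$) can tolerate when its step size is not tuned to the global network. We answer exactly for tabular and state-aggregation features. If Byzantine agents can fill a share $\beta$ of a trimmed average, the algorithm behaves in the worst case as if the discount factor $\gamma$ were $\Gamma=\gamma(1+2\lambda\beta)$. For $\Gamma<1$, every honest agent stays within $\delta/(1-\Gamma-O(\eta))$ of centralized TD($\lambda$), where $\delta$ is the reward variation and $\eta$ the step size. This holds on every network and trajectory, and the constant is sharp. For $\Gamma>1$, on-policy tabular learning can diverge on undirected networks that satisfy the standard resilience conditions, even with exponentially small step sizes. The breakdown point is therefore $(1-\gamma)/(2\gamma\lambda)$. Regrouping the TD increment removes this threshold at no cost in communication.

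## 1 Introduction

Reinforcement learning improves a policy by first estimating its long-term reward. A standard tool for this task is temporal-difference (TD) learning, and in particular TD($\lambda$), which passes each prediction error back to recently visited states through an eligibility trace [2]. On-policy learning with a lookup table is regarded as its safest setting.

In multi-agent problems, each agent observes a private reward and averages its estimates with those of its neighbors [5]. A faulty or hostile participant, called a Byzantine agent, can corrupt such an average at will. Wu, Shen, Chen and Ling [1] addressed this with Byrd-TD($\lambda$), which uses a coordinate-wise trimmed mean.

Their guarantee allows an agent to have almost one Byzantine neighbor for every three honest ones, whatever the values of $\gamma$ and $\lambda$. However, it requires a step size below a worst-case consensus rate. When every agent trims, that bound is doubly exponentially small in the number of agents. This raises a question: *at an ordinary step size, does the number of tolerable attackers depend on the length of the trace?*

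We show that it does, and we determine the dependence. There are two obstacles. First, the effect disappears when the TD increment is replaced by its expectation, so the averaged recursion gives the wrong answer. Second, a matching attack must preserve small gains for a long time on a network that provably reaches consensus.

### 1.1 Related works

The convergence of TD($\lambda$) is classical [3], and finite-time bounds are available for one agent [4] and for reliable networks [5]. With Byzantine agents, [6] gives an asymptotic error of order $1/(1-\gamma)$ for one-step tabular Q-learning, and [7] shows that exact evaluation is impossible in general. Other methods use projections [8], or two-hop redundancy against corrupted links [9]. These four works use one-step updates. Constant step sizes for trimmed-mean optimization are studied in [10, 11]. The closest work is [1], whose upper bound suggests choosing a small $\lambda$ on sparse networks. We know of no earlier result in which $\lambda$ limits the number of tolerable attackers.

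Our threshold has a counterpart in off-policy learning. Harutyunyan et al. [12] prove that Q($\lambda$) converges if $\lambda\varepsilon<(1-\gamma)/\gamma$, where $\varepsilon$ is the distance between the target and behavior policies. Our condition has the same form with $\varepsilon=2\beta$, although all data are on-policy, and we also prove necessity. Tabular divergence is known for credit weights that violate recency [13], whereas we use ordinary exponential traces. That changing estimates spoil the equivalence between traces and $\lambda$-returns is the starting point of [14].

Our construction draws on three earlier ideas. These are the representation of a trimmed mean through honest values [15], the ability of robust aggregation to keep two groups apart [16], and the concentration of a random walk under a small bias [17].

### 1.2 Our contributions

1. Below the threshold, we bound the error of Byrd-TD($\lambda$) at all times and on all trajectories. The step size condition involves only $\gamma$, $\lambda$ and local neighbor counts. The bound is free of the network size, the mixing time and the number of states.

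2. We construct an attack that attains this bound and causes divergence above the threshold. The instances satisfy Assumptions 1–4 and the trimming condition of [1].

3. We show that a regrouped increment with the same stationary point has error about $\delta/(1-\gamma)$ for every $\lambda$.

## 2 Eligibility Traces in Byzantine-resilient Decentralized TD

This section recalls the algorithm of [1] and describes the weakness that the attack exploits.

### 2.1 Preliminaries on policy evaluation

A set $\mathcal N$ of $N$ honest agents observes a common trajectory $s^0,s^1,\dots$ of a finite Markov chain with kernel $\mathcal P$. Agent $n$ receives the reward $r_n^k=\mathcal R_n(s^k,s^{k+1})$. The agents want the value function of the mean reward $\bar r^k=\frac1N\sum_n r_n^k$, with discount factor $\gamma\in(0,1)$.

We consider *one-hot features*: each $\phi(s)$ is a standard basis vector of $\mathbb R^D$. This covers lookup tables and state aggregation. Let $d^k$ be the coordinate selected by $\phi(s^k)$. For $\lambda\in[0,1]$, the trace and the local increment are

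$$z^k=\gamma\lambda z^{k-1}+\phi(s^k),\qquad g_n^k(\theta)=\big(r_n^k+\gamma\theta(d^{k+1})-\theta(d^k)\big)z^k, \tag{1}$$

with $z^{-1}=0$. Note that $0\le z^k(d)\le 1/(1-\gamma\lambda)$.

### 2.2 Byrd-TD($\lambda$) and the Byzantine share

Agent $n$ has $N_n$ honest and $B_n$ Byzantine in-neighbors in a directed network. Byzantine agents may send arbitrary vectors, and different ones to different recipients.

In each coordinate, agent $n$ deletes the $q_n$ largest and $q_n$ smallest received values. It averages the rest together with its own value, obtaining a mean $\mathrm{TM}_n^k(d)$ of $N_n^*=N_n+B_n-2q_n+1$ numbers. From a common initial point $\theta^0$, Byrd-TD($\lambda$) iterates

$$\theta_n^{k+1}=\mathrm{TM}_n^k+\eta^k g_n^k(\theta_n^k). \tag{2}$$

We define the *Byzantine share* and the *effective discount factor* by

$$\beta:=\max_{n\in\mathcal N}\frac{B_n}{N_n^*},\qquad \Gamma:=\gamma(1+2\lambda\beta). \tag{3}$$

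### 2.3 Why do traces help the attacker?

Each visited state is read twice in (1), first as the successor and then as the current state. The two readings partly cancel along the trace. In (2), however, an aggregation takes place between them.

Informally, consider an agent with reward $\delta$ whose entries are all near $W$, and a few of whose honest neighbors are near $-W$. Just before a state is visited, the attackers let these neighbors through the filter. The second reading is then $(1-2\beta)W$, which *raises* the TD error by $2\beta W$. The trace passes this surplus to earlier states. In total, one visit changes the visited coordinate by

$$\eta\sum_{l\ge0}(\gamma\lambda)^l\big(\delta-(1-\gamma)W\big)+\eta\sum_{l\ge1}(\gamma\lambda)^l\,2\beta W=\eta\,\frac{\delta-(1-\Gamma)W}{1-\gamma\lambda}. \tag{4}$$

If the lowered entries can be restored from other agents, $W$ should grow until (4) vanishes. For $\Gamma\ge1$ it never does.

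## 3 Theoretical Analysis

We first fix the point of comparison and then state the results. Section 4 presents the main constructions, and the appendices contain the complete proofs.

### 3.1 Reference iterates and the averaged recursion

Let $\vartheta^k$ be centralized TD($\lambda$), run from $\theta^0$ with the rewards $\bar r^k$ and the same trajectory and step sizes. We measure the error by

$$\mathrm{err}^k:=\max_{n\in\mathcal N}\|\theta_n^k-\vartheta^k\|_\infty .$$

A bound on $\mathrm{err}^k$ transfers any single-agent guarantee, such as those of [3, 4], to every honest agent.

The threshold cannot be seen in the expected update. The stationary TD matrix is $\Phi^\top\mathbf D(\mathbf U-I)\Phi$, where $\Phi$ is the feature matrix, $\mathbf D$ is the diagonal matrix of stationary probabilities, and $\mathbf U=(1-\lambda)\sum_{l\ge0}\lambda^l(\gamma\mathcal P)^{l+1}$ [3]. For one-hot features it has nonnegative off-diagonal entries and negative row sums. The expected update thus contracts the maximum norm for every $\lambda$, and trimming does not expand that norm.

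### 3.2 Main results

**Assumption 1 (Reward variation).** For all $n$ and $k$, $|r_n^k-\bar r^k|\le\delta$.

This is a uniform version of the mean-square condition in [1]. The two coincide in our lower bound.

**Assumption 2 (Sufficient trimming).** For all $n$, $B_n\le q_n\le N_n/2$.

**Assumption 3 (Standard resilience conditions).** The chain is irreducible and aperiodic, and $q_n<N_n/3$ for all $n$. If the Byzantine agents and any $q_n$ further incoming edges at each $n$ are deleted, some honest agent still has a path to every other.

The upper bounds do not use Assumption 3. We impose it on the lower bound so that the instances lie in the setting of [1]. Together, Assumptions 2 and 3 imply $\beta<1/2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the step sizes are positive and nonincreasing. Put $h=\eta^0/(1-\gamma\lambda)$. If $h\le1/N_n^*$ for all $n$ and $\Gamma+2\gamma\lambda h<1$, then for every trajectory, every attack and every $k$,*

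$$\mathrm{err}^k\le\frac{\delta}{1-\Gamma-2\gamma\lambda h}. \tag{5}$$

Theorem 1 holds even against attackers who know the future. The next theorem matches it with a *causal* attack, which uses only the current state and the current parameters. We write $(x)_+=\max\{x,0\}$ and $1/0=\infty$.

**Theorem 2.** *Fix $\gamma$, $\lambda$, $\delta>0$, integers $R>q\ge1$, and $\xi\in(0,1]$. Let $\beta=q/(2R+1)$ and $\Lambda=1/(1-\Gamma+\xi)_+$. There is $c>0$ such that, for infinitely many $N$, some instance satisfying Assumptions 1–3 has the following properties.*

*(a) The network is undirected, with $N$ honest and $q$ Byzantine agents. It has $q_n=q$, $N_n<3R$ and Byzantine share $\beta$.*

*(b) The features are tabular, there are at most $N^4$ states, and $\vartheta^k=0$ is the true value function for all $k$.*

*(c) Let $c\ge\eta^k\ge\eta^{k+1}\ge(1-c)\eta^k>0$ for all $k$, and let $k_m$ be the first $k$ with $\sum_{t<k}\eta^t\ge mN^5$. There is a causal attack such that, whenever $k_m<\infty$ and $\eta^{k_m}\ge e^{-cN}$,*

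$$\Pr\Big(\mathrm{err}^{k_m}\ge\delta\min\{(1+c)^m-1,\ \Lambda\}\Big)\ge(1-e^{-cN})^m. \tag{6}$$

If $\Gamma>1$, take $\xi=\Gamma-1$, so that $\Lambda=\infty$. For large $N$, the expected error then grows exponentially along $k_m$ for *every* constant step size in $[e^{-cN},c]$. For the decreasing schedule $\eta^k=c/\sqrt{1+ck}$, we may take $m=\lfloor e^{cN/2}\rfloor$. The error then becomes doubly exponential in $N$ with probability tending to one. The case $q=1$ uses a single Byzantine agent.

The two theorems identify the worst-case error. For a constant step size $\eta$, let $\mathcal E(\beta,\eta)$ be the supremum of $\mathbb E[\mathrm{err}^k]/\delta$. It is taken over all $k$, all attacks, and all instances satisfying Assumptions 1–3 with share at most $\beta$ and $N_n^*\le(1-\gamma\lambda)/\eta$.

**Corollary 1.** *For all $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $\beta\in(0,1/2]$,*

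$$\lim_{\eta\to0}\mathcal E(\beta,\eta)=\frac1{(1-\gamma-2\gamma\lambda\beta)_+}.$$

*The limit is finite if and only if $\beta<\beta^*:=(1-\gamma)/(2\gamma\lambda)$.*

The weakness can be removed by cancelling the two readings before any aggregation takes place. Define

$$\tilde g_n^k(\theta):=\big(r_n^k+\gamma(1-\lambda)\theta(d^{k+1})\big)z^k-\theta(d^k)\phi(s^k). \tag{7}$$

This is the classical expansion of the $\lambda$-return, applied term by term. For fixed $\theta$,

$$\tilde g_n^k(\theta)-g_n^k(\theta)=\gamma\lambda\big(\theta(d^k)z^{k-1}-\theta(d^{k+1})z^k\big),$$

which has zero stationary mean. Hence (7) has the same expected update and stationary point as (1).

**Theorem 3.** *Use (7) in place of $g_n^k$, both in (2) and in the definition of $\vartheta^k$. Suppose Assumptions 1 and 2 hold, the step sizes are positive and nonincreasing, $\eta^0\le1/N_n^*$ for all $n$, and $\eta^0<1-\gamma$. Then for every $\lambda\in[0,1]$, trajectory, attack and $k$,*

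$$\mathrm{err}^k\le\frac{(1+h)\delta}{1-\gamma-\eta^0},\qquad h=\frac{\eta^0}{1-\gamma\lambda}.$$

**Remark 1 (Role of the network).** Theorem 2 is consistent with the convergence theorem of [1], which fixes the network and then takes the step size small enough. If honest entries are known to disagree by at most $\Omega$, the proof of Theorem 1 gives the bound $(\delta+\gamma\lambda\beta\Omega)/(1-\gamma-2\gamma\lambda h)$ whenever the denominator is positive. Traces are thus harmless near consensus. Above $\beta^*$, however, no step size that is only polynomially small in $N$ is safe on all networks.

**Remark 2 (Choosing $\lambda$).** If one knows only that $B_n\le q_n<N_n/3$, then Corollary 1 with $\beta=1/2$ gives the safe range $\lambda<(1-\gamma)/\gamma$. Longer traces call for a smaller share or for the increment (7).

## 4 Proof Sketch of Main Results

Both directions rest on an exact description of what the attackers can do in one aggregation.

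### 4.1 Envelopes of the trimmed mean

For $x\in\mathbb R^{\mathcal N}$, let $x_{(1)}\le\dots\le x_{(N_n)}$ be its values at the honest in-neighbors of $n$. Define

$$T_n^-(x)=\frac1{N_n^*}\Big(x_n+\sum_{j=q_n-B_n+1}^{N_n-q_n}x_{(j)}\Big),\qquad T_n^+(x)=\frac1{N_n^*}\Big(x_n+\sum_{j=q_n+1}^{N_n-q_n+B_n}x_{(j)}\Big).$$

**Lemma 1.** *Under Assumption 2, the following hold.*

*(a) The trimmed means that the attackers can produce at $n$ form the interval $[T_n^-(x),T_n^+(x)]$. If $B_n=q_n$, it contains the average of $x_n$ and any $N_n-q_n$ honest neighbors.*

*(b) $T_n^\pm(x)-x_n/N_n^*$ is nondecreasing in $x$. Also $T_n^\pm(a\mathbf 1+bx)=a+bT_n^\pm(x)$ for $b\ge0$, and $T_n^+(-x)=-T_n^-(x)$.*

*(c) $T_n^+(x)-T_n^-(x)\le\beta(\max x-\min x)$.*

For Theorem 1, we show that each coordinate keeps a margin from the bound (5) proportional to its trace. By (b), the margin survives aggregation. By (c), it covers any discrepancy between the two readings.

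### 4.2 Construction of the instance and the attack

The attack stores each coordinate in one region of the network, where its gains accumulate. It lowers that coordinate in the other regions and later restores it from the stored copy.

Fix a small $\epsilon>0$ and an integer $L\ge1$ with $(\gamma\lambda)^L\le\epsilon$. For a large integer $\ell$, put

$$J=4L+1,\qquad K=(2J+1)\ell,\qquad \tau=K^4,\qquad N=2RK.$$

**The network.** Split $\{1,\dots,K\}$ into $2J+1$ intervals of length $\ell$. They are alternately *gaps* and *zones* $Z_1,\dots,Z_J$, with a gap at each end. Arrange the sites $1,\dots,K,-K,\dots,-1$ in a ring and place $R$ honest agents at each. The edges are as follows.

- Agents at adjacent sites are completely joined.
- For $i$ in a gap, each of the sites $i$ and $-i$ is a clique.
- For $i$ in a zone, the sites $i$ and $-i$ are joined by a $q$-regular bipartite graph, whose edges we call *chords*.
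- The $q$ Byzantine agents are joined to everyone, and $q_n=q$.

**Lemma 2.** *This network satisfies the network conditions of Assumptions 2 and 3. It has $N_n^*=2R+1$ in zones, $N_n^*=3R-q$ in gaps, and share $q/(2R+1)$.*

**The chain.** Take two directed loops of lengths $2\tau+1$ and $2\tau+2$ that share one state. The chain starts there, and at each return picks a loop by a fair coin. It is irreducible and aperiodic, with $4\tau+2\le N^4$ states. Agents at positive sites always receive reward $\delta$, and the others receive $-\delta$. We use tabular features and $\theta^0=0$, so $\vartheta^k=0$.

Within $L$ steps, a state reaches at most $2L$ other states and is reached from at most $2L$. Greedy coloring therefore gives each state a *home zone* such that states at most $L$ steps apart have different homes.

Call a state $d$ *due* at time $k$ if $\mathcal P(s^k,d)>0$. Successive due times of a state are more than $2\tau$ apart, and so are its successive visits.

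**The resting rule.** By Lemma 1(a), the attackers can make an agent drop any $q$ honest neighbors, separately in each coordinate. They treat the two halves of the ring symmetrically. All agents at site $i$ then hold a common value $x_i^k(d)$, and those at $-i$ hold its negative. Thus $x^k(d)\in\mathbb R^K$.

Let $d$ have home $Z_j$. Under the resting rule, zone agents drop their chords. Gap agents drop $q$ neighbors at the adjacent site farther from $Z_j$, which for the end sites $i=1,K$ means site $-i$. This gives a tridiagonal map $x\mapsto P_jx$.

- A zone row has weights $(R,1,R)/(2R+1)$.
- A gap row puts weights $(R,R,R-q)/(3R-q)$ on the nearer site, the site itself and the farther site.
- At $i=1,K$ the last weight multiplies $-x_i$, so the diagonal entry is $q/(3R-q)$.

Let $Q_j$ be the stochastic matrix obtained by raising these two diagonal entries, and let $\pi_j$ be its stationary distribution. Put $p=(R-q)/R$ and $\nu=2Kp^{\ell-1}$.

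**Lemma 3.** *For large $\ell$, $\pi_j$ is constant on $Z_j$ and $\pi_j(Z_j)\ge1-\epsilon^2$. The other zones and the two end sites have total mass at most $\nu$. For all $x\in\mathbb R^K$ and every site $i$ in any zone,*

$$|(P_j^{2\tau}x)_i-\pi_j^\top x|\le\epsilon^2\|x\|_\infty,\qquad \|P_j^{2\tau}x\|_\infty\le|\pi_j^\top x|+\epsilon^2\|x\|_\infty .$$

**The attack.** For a zone site $i$, fix an adjacent site $i'$ in the same zone. Keeping the chords and dropping $q$ neighbors at $i'$ lowers the aggregate by $\beta(x_i+x_{i'})$. The attainable values form an interval, so the attackers can produce

$$y_i^k(d)=\big(P_jx^k(d)\big)_i-\omega_i\beta\big(x_i^k(d)+x_{i'}^k(d)\big) \tag{8}$$

for any depth $\omega_i\in[0,1]$. In gaps they always use the resting rule. Define the levels

$$W_m=\delta\min\{(1+\epsilon)^m-1,\Lambda\},\qquad U_m=W_m+\delta,\qquad H_m=W_m+2\epsilon U_m .$$

During *epoch* $m$, that is, for $k_m\le k<k_{m+1}$, the depths are chosen as follows.

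- If $d$ is not due, all depths are $0$.
- If $d$ is due, the depth is $1$ in every zone other than its home.
- If $d$ is due, the depth in its home $Z_j$ is the least $\omega\in[0,1]$ for which $\pi_j^\top y^k(d)\le H_m$, or $1$ if there is none.

The second rule produces the gain (4). The third is a cap that keeps all coordinates at nearly the same level. Appendix B shows that this level rises from $W_m$ to $W_{m+1}$ during epoch $m$.

## 5 Numerical Illustration

The table evaluates the formula $\beta^*=(1-\gamma)/(2\gamma\lambda)$. It does not report simulations.

| | $\lambda=0.3$ | $\lambda=0.6$ | $\lambda=0.9$ |
|---|---|---|---|
| $\gamma=0.90$ | 18.5% | 9.3% | 6.2% |
| $\gamma=0.95$ | 8.8% | 4.4% | 2.9% |
| $\gamma=0.99$ | 1.7% | 0.84% | 0.56% |

For $\gamma=0.99$ and $\lambda=0.9$, Theorem 2 with $q=1$ and $R=88$ has $\Gamma>1$. One Byzantine agent then causes divergence, although every honest agent has at least 177 honest neighbors.

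## 6 Conclusions

Eligibility traces reduce the breakdown point of Byrd-TD($\lambda$) to $(1-\gamma)/(2\gamma\lambda)$, and regrouping the increment removes this loss. Since tables are a special case of linear features, the lower bound also applies to linear approximation. The upper bounds are proved only for one-hot features. Our attack uses a mostly predictable chain and a network with slow worst-case consensus, and the threshold for a given chain or network remains open.

# Supplementary Material

## A Upper Bounds on Every Network

Put $x_n^k=\theta_n^k-\vartheta^k$ and $y_n^k=\mathrm{TM}_n^k-\vartheta^k$. Write $x^k(d)$ for the vector $(x_n^k(d))_{n\in\mathcal N}$. Then $x_n^0=0$, and by Lemma 1,

$$T_n^-(x^k(d))\le y_n^k(d)\le T_n^+(x^k(d)).$$

### A.1 Proof of Theorem 1

Let $W$ be the right-hand side of (5), and put

$$a=(1-\gamma)W-\delta=2\gamma\lambda(\beta+h)W\ge0.$$

Subtracting the centralized recursion from (2) gives

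$$x_n^{k+1}(d)=y_n^k(d)+\eta^kz^k(d)\Delta_n^k,\qquad \Delta_n^k=r_n^k-\bar r^k+\gamma x_n^k(d^{k+1})-x_n^k(d^k). \tag{9}$$

For a sign $\sigma=\pm1$, set $u=W-\sigma x$ and $v=W-\sigma y$. By Lemma 1(b), $v_n^k(d)$ lies between $T_n^-(u^k(d))$ and $T_n^+(u^k(d))$. By (9) and Assumption 1,

$$u_n^{k+1}(d)\ge v_n^k(d)+\eta^kz^k(d)\big(a+\gamma u_n^k(d^{k+1})-u_n^k(d^k)\big). \tag{10}$$

We prove by induction on $k$, for both signs and all $n$ and $d$, that

$$u_n^{k+1}(d)\ge\eta^kz^k(d)\big(a+\gamma u_n^k(d^{k+1})\big)\ge0. \tag{11}$$

The theorem follows, because $u\ge0$ for both signs means $|x|\le W$.

Assume (11) at all earlier times, so that $0\le u^t\le2W$ for $t\le k$. Let $e=d^k$. By (10), it suffices to show

$$v_n^k(d)\ge\eta^kz^k(d)\,u_n^k(e). \tag{12}$$

**Case 1: $d=e$.** Lemma 1(b) gives $v_n^k(e)\ge u_n^k(e)/N_n^*$. Since $\eta^kz^k(e)\le h\le1/N_n^*$, (12) holds.

**Case 2: $d\ne e$.** Here $z^k(d)=\gamma\lambda z^{k-1}(d)$, which vanishes if $k=0$. So let $k\ge1$. We have $|\Delta_n^{k-1}|\le\delta+(1+\gamma)W\le2W$. By (9) and Lemma 1(c),

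$$u_n^k(e)\le T_n^+(u^{k-1}(e))+2hW\le T_n^-(u^{k-1}(e))+2\beta W+2hW. \tag{13}$$

Hence $\gamma\lambda u_n^k(e)\le a+\gamma T_n^-(u^{k-1}(e))$. Applying $T_n^-$ to (11) at time $k-1$ now gives

$$v_n^k(d)\ge T_n^-(u^k(d))\ge\eta^{k-1}z^{k-1}(d)\big(a+\gamma T_n^-(u^{k-1}(e))\big)\ge\eta^k\gamma\lambda z^{k-1}(d)\,u_n^k(e).$$

This is (12). ∎

For the bound in Remark 1, replace $2\beta W$ by $\beta\Omega$ in (13), and choose $W$ so that $a=\gamma\lambda(\beta\Omega+2hW)$.

### A.2 Proof of Theorem 3

Let $W$ be the claimed bound and put $G=(\delta+\gamma(1-\lambda)W)/(1-\gamma\lambda)$. Since $h\gamma(1-\lambda)\le\eta^0$, we have $(1+h)G\le W$. Fix $d$, let $\chi^k$ be the indicator of $d^k=d$, and define

$$X^k=\|x^k(d)\|_\infty,\qquad \Psi^k=X^k+\eta^k\gamma\lambda z^{k-1}(d)\,G.$$

We show by induction, for all $d$ together, that $\Psi^k\le(1+h)G$. Initially $\Psi^0=0$.

At time $k$, the hypothesis bounds all entries of $x^k$ by $W$ in absolute value. By Lemma 1(b), the maps $x\mapsto T_n^\pm(x)-\eta^k\chi^kx_n$ are nondecreasing. Thus (7) gives

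$$X^{k+1}\le(1-\eta^k\chi^k)X^k+\eta^kz^k(d)(1-\gamma\lambda)G.$$

Using $\eta^{k+1}\le\eta^k$ and $z^k(d)=\gamma\lambda z^{k-1}(d)+\chi^k$, and then $X^k\ge\Psi^k-hG$, we obtain

$$\Psi^{k+1}\le\Psi^k+\eta^k\chi^k(G-X^k)\le(1-\eta^k\chi^k)\Psi^k+\eta^k\chi^k(1+h)G\le(1+h)G.$$

Since $X^k\le\Psi^k$, the theorem follows. ∎

## B The Matching Lower Bound

### B.1 Proof of Theorem 2

Parts (a) and (b) follow from Section 4.2. We prove (c). Norms are maximum norms, and $O(\cdot)$ hides constants that depend only on $\gamma,\lambda,R,q$.

**Constants.** First take $\epsilon$ small in terms of these four parameters and $\xi$. This fixes $J$, and hence the ratio $N/\ell$. Next choose $0<c\le\epsilon^2$, independent of $\ell$, with $e^{3cN}\le\min\{2,1/p\}^\ell$. Put $V=2\ell(2\tau+2)$. Finally take $\ell\ge\epsilon^{-2}$ so large that Lemma 3 holds and

$$V\nu\le\epsilon^2e^{-cN},\qquad 2^{2-\ell}N^5e^{cN}\le e^{-cN}. \tag{14}$$

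**The good event.** Fix $M\ge1$ with $k_M<\infty$ and $\eta^{k_M}\ge e^{-cN}$. Then $k_M\le2MN^5e^{cN}$.

Group the laps of the chain into blocks of $\ell$. Each block uses both loops with probability $1-2^{1-\ell}$, independently of the others. By Bernoulli's inequality and (14), the first $k_M$ blocks all do so with probability at least $(1-e^{-cN})^M$.

On this event, any $V$ consecutive times in $[0,k_M]$ contain a whole block, and hence a visit to every state. The rest of the proof is deterministic.

**The induction.** For a state $d$, write $\pi$ for the stationary distribution of its home, and put $w^k(d)=\pi^\top x^k(d)$. The recursion is

$$x^{k+1}(d)=y^k(d)+\eta^kz^k(d)\Delta^k,\qquad \Delta^k=\delta\mathbf 1+\gamma x^k(s^{k+1})-x^k(s^k).$$

We prove the following for all $m<M$ and all $d$.

- **(I)** $|w^k(d)-W_m|\le3\epsilon U_m$ and $\|x^k(d)\|\le2U_m$ for $k_m\le k\le k_{m+1}$.
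- **(II)** $\pi^\top y^k(d)\le H_m$ whenever $d$ is due during epoch $m$.
- **(III)** $w^{k_{m+1}}(d)\ge W_{m+1}$.

Claim (III) gives $\mathrm{err}^{k_M}\ge W_M$, which proves (6).

At $k=k_m$, both (I) and $w^{k_m}(d)\ge W_m$ hold. This is trivial for $m=0$, and otherwise follows from the previous epoch.

Now fix $k$ in epoch $m$ and drop the subscript $m$ from $W,U,H$. Assume (I) up to time $k$ and (II) before time $k$. For all $t\le k$ we then have $\|x^t(d)\|\le2U$ and $\|\Delta^t\|\le5U$. We use three facts about these times.

- Aggregation does not expand the norm: $\|y^t(d)\|\le\|x^t(d)\|$.
- On a time interval with at most one visit to $d$, $\sum_t z^t(d)\le2/(1-\gamma\lambda)^2$. The TD terms added to $x(d)$ therefore have total norm $O(\epsilon^2U)$.
- If the home depth is $0$, then $|\pi^\top y^t(d)-w^t(d)|\le2\nu U$, by stationarity and Lemma 3. We call this difference the *leak*. By (14), it totals $O(\epsilon^2e^{-cN}U)$ over $O(V)$ steps.

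**Step 1: the zones agree before a state is due.** Let $t\le k+1$, and suppose $d$ is not due during $[t-2\tau,t)$. If $t\ge2\tau$, then

$$x^t(d)=P_j^{2\tau}x^{t-2\tau}(d)+O(\epsilon^2U),\qquad w^t(d)=w^{t-2\tau}(d)+O(\epsilon^2U).$$

If $t<2\tau$, then $x^t(d)=O(\epsilon^2U)$. With Lemma 3, both cases give

$$x_i^t(d)=w^t(d)+O(\epsilon^2U)\ \text{ at every zone site},\qquad \|x^t(d)\|\le|w^t(d)|+O(\epsilon^2U). \tag{15}$$

In particular, (15) holds whenever $d$ is due at time $t$.

**Step 2: the cap can be enforced.** Suppose $d$ is due at time $k$. Since its previous due time, or time $0$, there have been $O(V)$ steps and at most one visit. Hence (II) gives $w^k(d)\le H+O(\epsilon^2U)$, and home depth $0$ exceeds the cap by at most $O(\epsilon^2U)$.

If it does exceed the cap, then $w^k(d)\ge H-2\nu U\ge\epsilon U$. By (8) and (15), home depth $1$ lowers $\pi^\top y^k(d)$ by at least $2\beta\epsilon U-O(\epsilon^2U)$. For small $\epsilon$ this covers the excess, so (II) holds at time $k$.

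Counting again from the latest due time, every state $d$ satisfies

$$w^{k+1}(d)\le H+O(\epsilon^2U)\le W+3\epsilon U.$$

**Step 3: each visit produces a gain.** Let $t<t'$ be consecutive visits to $d$ in $[k_m,k+1]$. Note that $t'-t>L+1$.

For $0\le l\le L$, the state $s^{t+l+1}$ is due at time $t+l$. By (15) and (I), its entries equal $W+O(\epsilon U)$ in every zone. Thus

$$\pi^\top x^{t+l}(s^{t+l+1})=W+O(\epsilon U).$$

For $1\le l\le L$, the state $s^{t+l}$ was due at time $t+l-1$, and its home differs from that of $d$. It was therefore lowered with depth $1$ in the home of $d$. By (8) and (15), its entries at time $t+l$ equal $(1-2\beta)W+O(\epsilon U)$ throughout that zone, except possibly at the two endpoints. These endpoints and the complement of the zone have $\pi$-mass at most $3\epsilon^2$. Hence

$$\pi^\top x^{t+l}(s^{t+l})=(1-2\beta)W+O(\epsilon U).$$

For $l=0$, the same quantity is $w^t(d)=W+O(\epsilon U)$.

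Until time $t'$ we have $z^{t+l}(d)=(\gamma\lambda)^lz^t(d)$ and $1-l\epsilon^2\le\eta^{t+l}/\eta^t\le1$. The terms with $l>L$ are controlled by $(\gamma\lambda)^L\le\epsilon$. Summing as in (4) gives

$$\sum_{l=0}^{t'-t-1}\eta^{t+l}z^{t+l}(d)\,\pi^\top\Delta^{t+l}=\eta^tz^t(d)\left(\frac{\delta-(1-\Gamma)W}{1-\gamma\lambda}+O(\epsilon U)\right). \tag{16}$$

The numerator is at least $\xi W$, because $W\le\Lambda\delta$. It is also at least $\delta-W=U-2W$. One of these two bounds is at least $\xi U/3$, according to whether $W\ge U/3$.

Moreover $z^t(d)\ge1$, and the total leak is $O(\epsilon^2\eta^tU)$ because $\eta^t\ge e^{-cN}$. So if the home depth is $0$ throughout $[t,t')$, then $w^{t'}(d)\ge w^t(d)+\eta^t\xi U/5$.

Otherwise, consider the last time in $[t,t')$ at which the home depth is positive. By minimality of the depth, $\pi^\top y(d)\ge H$ at that time. In both cases,

$$w^{t'}(d)\ge\min\big\{w^t(d)+\eta^t\xi U/5,\ H-O(\epsilon^2U)\big\}. \tag{17}$$

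**Step 4: closing the induction.** Before the first visit and after the last visit in $[k_m,k+1]$, the quantity $\min\{w(d),H\}$ falls by at most $O(\epsilon^2U)$. The same holds if there is no visit. Iterating (17) therefore yields

$$w^{k+1}(d)\ge\min\{W+S\xi U/5,\ H\}-O(\epsilon^2U), \tag{18}$$

where $S$ is the sum of $\eta^t$ over all these visits except the last. In particular $w^{k+1}(d)\ge W-3\epsilon U$. With Step 2, this is the first half of (I).

For the second half, let $t$ be the due time of $d$ in $[k+1-2\tau,k]$ if there is one, and let $t=k+1$ otherwise. By (15),

$$\|x^{k+1}(d)\|\le\|x^t(d)\|+O(\epsilon^2U)\le|w^t(d)|+O(\epsilon^2U)\le\big(1+3\epsilon+O(\epsilon^2)\big)U\le2U.$$

Finally, let $k+1=k_{m+1}$. The step sizes in the epoch sum to at least $N^5-1$. The stretch from a visit $t$ to the next contributes at most $V\eta^t$, and the two end stretches contribute at most $V$ each. Since $V\le8K^5$ and $N\ge4K$,

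$$S\ge(N^5-1-2V)/V\ge1.$$

For $\epsilon\le\xi/10$, (18) now gives $w^{k+1}(d)\ge H-O(\epsilon^2U)\ge W+\epsilon U\ge W_{m+1}$. This is (III). ∎

### B.2 Proof of Corollary 1

If $\Gamma<1$, Theorem 1 gives $\limsup_{\eta\to0}\mathcal E(\beta,\eta)\le1/(1-\Gamma)$.

For the lower bound, the numbers $q/(2R+1)$ with $R>q\ge1$ are dense in $(0,1/2)$. Choose such a number $\beta'\le\beta$, with effective discount factor $\Gamma'$, and any $\xi\in(0,1]$. For each sufficiently small constant $\eta$, the instances of Theorem 2 are admissible in the definition of $\mathcal E$. Letting first $N\to\infty$ and then $m\to\infty$ in (6) gives

$$\mathcal E(\beta,\eta)\ge\frac1{(1-\Gamma'+\xi)_+}.$$

Take the lower limit as $\eta\to0$, and then let $\beta'\to\beta$ and $\xi\to0$. ∎

## C Proofs of Supporting Lemmas

### C.1 Proof of Lemma 1

The retained messages have ranks $q_n+1,\dots,N_n+B_n-q_n$. For each such rank $j$, the message lies between $x_{(j-B_n)}$ and $x_{(j)}$. The trimmed mean therefore lies in $[T_n^-(x),T_n^+(x)]$.

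If all attackers send one common value, moving it from $\min x$ to $\max x$ sweeps out this interval. When $B_n=q_n$, the two endpoints use the lowest and the highest $N_n-q_n$ honest neighbors. This proves (a).

Part (b) follows from the corresponding properties of order statistics. For (c), the two sums differ in exactly $B_n$ terms each. ∎

### C.2 Proof of Lemma 2

Zone agents have $N_n=2R+q$ and gap agents have $N_n=3R-1$. Both exceed $3q$, since $R\ge q+1$. The values of $N_n^*$ follow, and $3R-q\ge2R+1$ gives the share.

Suppose that after the deletions no agent reaches all the others. Then the remaining graph has two disjoint source components. Every member of either component has, in the original graph, at most $q$ honest neighbors outside that component.

Since $R>q$, a component that meets one site also meets the adjacent sites, and hence meets every site. Take one agent from each component at the same site. They share $2R$ neighbors at the adjacent sites, and each of these lies outside at least one of the components. Thus $2R\le2q$, a contradiction. ∎

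### C.3 Proof of Lemma 3

We drop the index $j$. All limits are taken as $\ell\to\infty$ with $J$ fixed.

**Stationary distribution.** Let $g(i)$ be the number of gap sites strictly between $i$ and the home zone $Z$, with $g=0$ on $Z$. Detailed balance gives $\pi(i)\propto N_i^*\,p^{g(i)}$, where $N_i^*\in\{2R+1,3R-q\}$. Consequently

$$\frac{p^K}{2K}\le\pi(i)\le\frac{2p^{g(i)}}{\ell}.$$

The other zones and the end sites have $g\ge\ell-1$, so their mass is at most $\nu$. Each value of $g$ occurs at no more than two gap sites, so the gaps have mass at most $4/(\ell(1-p))$. Hence $\pi(Z)\to1$.

**Mixing.** Fix $i_0\in Z$. Every edge $(b,b+1)$ between $i$ and $i_0$ satisfies $\pi(b)Q(b,b+1)\ge\pi(i)/3$. By Cauchy–Schwarz along these paths, every function $f$ obeys

$$\operatorname{Var}_\pi f\le\sum_i\pi(i)\big(f(i)-f(i_0)\big)^2\le3K^2\sum_b\pi(b)Q(b,b+1)\big(f(b+1)-f(b)\big)^2 .$$

So the spectral gap is at least $1/(3K^2)$. The diagonal entries of $Q$ are at least $1/(2R+1)$. For large $K$, all nontrivial eigenvalues therefore have modulus at most $\varrho=1-1/(3K^2)$.

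A reversible chain satisfies $\|Q^t(i,\cdot)-\pi\|_1\le\pi(i)^{-1/2}\varrho^t$ [18, Proposition 3]. This tends to zero uniformly over all $i$ and all $t\ge\tau=K^4$.

**The end sites.** Let $o\in\{1,K\}$, and let $i_o$ be the zone site nearest to $o$. By reversibility,

$$Q^t(i_o,o)\le\pi(o)/\pi(i_o)\le2p^{\ell-1}\quad\text{for all }t.$$

A walk from any zone site $i$ must pass through $i_o$ to reach $o$. By the strong Markov property, the same bound holds for $Q^t(i,o)$.

Now $0\le P\le Q$ entrywise, and the two matrices differ only at the end sites. For zone sites $i$ and $t\le2\tau$, it follows that

$$\|P^t(i,\cdot)-Q^t(i,\cdot)\|_1\le\sum_{t'<t}Q^{t'}(i,\{1,K\})\le8\tau p^{\ell-1}\to0 .$$

**Conclusion.** For $t\in\{\tau,2\tau\}$ and every zone site $i$, we have shown that $(P^tx)_i=\pi^\top x+o(1)\|x\|_\infty$. This gives the first inequality of the lemma.

For an arbitrary site $i$, we have $P^\tau(i,Z^c)\le Q^\tau(i,Z^c)=o(1)$. Applying the substochastic row $P^\tau(i,\cdot)$ to the vector $P^\tau x$ gives the second. ∎
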